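# Sparse Sampling of Real Spikes in Fractional Fourier Domain: Halving the Resolution Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse sampling theorems in the fractional Fourier transform (FrFT) domain give the same guarantee for every order $\theta$. We ask whether the order can improve resolution, and show that it does when the spike amplitudes are real. In the Fourier domain, spikes must be two samples apart for the Cramér–Rao Bounds (CRB) to remain bounded as their number $K$ grows. For every other order in $(0,\pi)$, we prove that this limit is exactly one sample. We also determine the order of growth of the noise amplification as $\theta\to\pi/2$. The gain extends to global recovery. For arbitrary separated locations and random amplitudes, least squares is stable at a signal-to-noise ratio polynomial in the window length. When the spikes fill the window, this takes $(1+\eta)K$ samples for any fixed $\eta>0$.

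## I. Introduction

The FrFT embeds the Fourier transform in a continuous family indexed by an angle [2]. For $0<\theta<\pi$, it multiplies a signal by the chirp $\exp(\jmath t^2\cot\theta/2)$, takes the Fourier transform, and then applies a dilation and a second chirp. The Fourier case is $\theta=\pi/2$. This factorization carries sampling theorems from one order to all the others. Two lines of work are relevant here.

**Sparse Sampling.** The recovery of spikes from low-pass samples [3] has been extended to the FrFT and related domains [4], [5], [6]. Pavlíček and Bhandari [1] consider kernels made of $M$ shifted sinc functions. They recover $K$ spikes from $2KM$ noiseless samples of spacing $T$. They also give a closed-form CRB for one spike, and regard general $K$ as analytically intractable.

**Resolution Limits.** In the Fourier domain, amplitudes at *known* locations can be estimated stably above separation $T$ [7]. Unknown locations require more. Ferreira Da Costa and Mitra [8] proved that the Fisher information is well conditioned, uniformly in $K$, above separation $3.54T$. Hockmann [9] proved that the transition is at $2T$. These results are stated for periodic signals, with $T$ the Nyquist spacing.

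**Motivation and Contributions.** Can a fractional order lower the limit $2T$? For complex amplitudes it cannot, because the chirp is absorbed into their unknown phases. However, the amplitudes in the experiment and the CRB calculation of [1] are real, and the information matrix there contains a term $t_0^2\cot^2\theta$. The chirp records the location of a real spike in its phase. The question is whether this information survives in a long train of overlapping spikes, some of which lie where the chirp is stationary.

Our contributions are as follows.

- We prove a stable recovery theorem for every separation above $T$ (Theorem 1). Below $2T$ it fails for some amplitudes, and its exponent has the optimal order as the separation tends to $T$ (Theorem 2).
- We determine every CRB up to factors independent of $K$, and find the exact resolution limit (Theorems 3 and 4). The worst-case noise amplification is given in the table.

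| Separation | $\theta=\pi/2$ | $\theta\ne\pi/2$ |
|---|---|---|
| above $2T$ | bounded | bounded |
| between $T$ and $2T$ | at least exponential in $K$ | **bounded** |
| below $T$ | at least exponential in $K$ | at least exponential in $K$ |

For a single delay, the accuracy and the ambiguities that come with carrier phase are classical [10]. A chirp-dependent gain in a delay CRB also appears in [11]. To our knowledge, the change in the resolution limit for arbitrarily many spikes is new, as is the global guarantee.

## II. Mathematical Preliminaries

We measure time in units of $T$ and write
$$\gamma=T^2\cot\theta,\qquad \xi(t)=e^{\jmath\gamma t^2/2},\qquad w(t)=\sqrt{1+\gamma^2t^2}.$$
Unmarked vector norms are Euclidean. Constants $C$ may change from line to line and may depend on the separation and the kernel. They never depend on the signal, on $K$ or on the window. They depend on $\gamma$ only where we say so.

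**Signal Model and Measurements.** Let $\mathcal S_K(\Delta,R)$ consist of the signals
$$s=\sum_{k=0}^{K-1}c_k\delta_{t_k},\qquad c_k\in\mathbb R,\quad t_k\in[-R,R],\quad t_{k+1}-t_k\ge\Delta .$$
As in [1], the kernel is $\psi(t)=\sum_{m=0}^{M-1}p_m\operatorname{sinc}(t-m)$ with known weights. We assume throughout that
$$P(\omega)=\sum_m p_me^{-\jmath m\omega}\ne0\qquad\text{for }|\omega|<\pi .$$
This holds for the sinc kernel and for almost every choice of weights.

The fractional low-pass samples of $s$ are $\xi^*(n)\sum_kc_k\xi(t_k)\psi(n-t_k)$. Removing the known factor $\xi^*(n)$ does not change circular white Gaussian noise. Regarding $s$ as a functional on test functions, we therefore observe
$$\mathbf y=\mathcal As+\mathbf e,\qquad(\mathcal As)[n]=s\big(\xi\,\psi(n-\cdot)\big),\qquad |n|\le R+\sqrt R,$$
where the $e[n]$ are independent $\mathsf{CN}(0,\sigma^2)$ variables. There are $N=2R+O(\sqrt R)$ samples.

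**Definition 1 (Perturbation).** A perturbation on the nodes $\{t_k\}$ is a functional
$$\nu(f)=\sum_k\big(a_kf(t_k)+b_kf'(t_k)\big),\qquad a_k,b_k\in\mathbb R .$$
Its norm is given by $\|\nu\|_w^2=\sum_k\big(a_k^2+w(t_k)^2b_k^2\big)$.

The derivative of $s$ in a parameter direction $(\dot t_k,\dot c_k)$ is the perturbation with $a_k=\dot c_k$ and $b_k=c_k\dot t_k$.

**Definition 2 (Resolution Limit).** The noise amplification of a set of nodes is $\Gamma=\sup_{\nu\ne0}\|\nu\|_w/\|\mathcal A\nu\|$. The resolution limit $\Delta_*(\gamma)$ is the infimum of those $\Delta$ for which $\Gamma$ stays bounded as $R\to\infty$, uniformly over all $\Delta$-separated subsets of $[-R,R]$.

**Problem Statement.** Determine $\Delta_*(\gamma)$, and decide whether $s$ can be recovered stably from $\mathbf y$ down to this separation.

**Band Energies.** For any finite combination $\nu$ of point values and first derivatives, set
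$$F_\nu(\omega)=\nu\big(\xi(t)e^{-\jmath\omega t}\big),\qquad E_\Omega(\nu)^2=\frac1{2\pi}\int_{-\Omega}^{\Omega}|F_\nu(\omega)|^2\,d\omega .$$
Parseval's identity gives $\|\mathcal A\nu\|\le\|P\|_\infty E_\pi(\nu)$.

Let $\mathcal W_\Omega$ be the space of *real-valued* functions $\chi(t)=\int e^{\jmath\omega t}dm(\omega)$, where $m$ is a finite complex measure on $[-\Omega,\Omega]$. Its norm $\|\chi\|_{\mathcal W}$ is the total variation of $m$. Put $(\chi\nu)(f)=\nu(\chi f)$. Since $F_{\chi\nu}=m*F_\nu$,
$$E_\Omega(\chi\nu)\le\|\chi\|_{\mathcal W}\,E_{\Omega+\varepsilon}(\nu),\qquad\chi\in\mathcal W_\varepsilon.\tag{1}$$

**Lemma 1 (Montgomery–Vaughan [12]).** *For $\Delta$-separated real $t_k$ and complex $\zeta_k$,*
$$\Big(\frac\Omega\pi-\frac1\Delta\Big)\|\boldsymbol\zeta\|^2\le\frac1{2\pi}\int_{-\Omega}^{\Omega}\Big|\sum_k\zeta_ke^{-\jmath\omega t_k}\Big|^2d\omega\le\Big(\frac\Omega\pi+\frac1\Delta\Big)\|\boldsymbol\zeta\|^2 .$$

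We use two consequences. First, if $\Omega>\pi/\Delta$, each coefficient $\zeta_k$ is a bounded functional of the sum in $L^2(-\Omega,\Omega)$. Representing this functional and taking a real part gives
$$g_k\in\mathcal W_\Omega,\qquad g_k(t_l)=\delta_{kl},\qquad\|g_k\|_{\mathcal W}\le C(\Omega,\Delta).\tag{2}$$
Second, for a perturbation put $\zeta_k=\xi(t_k)(a_k+\jmath\gamma t_kb_k)$. Then
$$F_\nu(\omega)=\sum_k\zeta_ke^{-\jmath\omega t_k}-\jmath\omega\sum_k\xi(t_k)b_ke^{-\jmath\omega t_k},\qquad\|\nu\|_w^2=\|\boldsymbol\zeta\|^2+\|\mathbf b\|^2.\tag{3}$$
The norm identity uses the reality of $a_k$ and $b_k$. For $\Delta\ge1$ we obtain
$$E_\pi(\nu)\le\sqrt2\big(\|\boldsymbol\zeta\|+\pi\|\mathbf b\|\big)\le6\|\nu\|_w.\tag{4}$$

The next lemma passes from band energies to finitely many samples. For $\nu$ supported in $[-R,R]$, let $|\nu|_*$ be the supremum of $|\nu(\xi f)|$ over smooth $f$ with $|f|,|f'|\le1$ on $[-R,R]$.

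**Lemma 2 (Finite Window).** *For $\Omega<\pi$, $q>0$ and $R\ge1$,*
$$E_\Omega(\nu)\le C(\Omega)\|\mathcal A\nu\|+C(\Omega,q)R^{-q}|\nu|_* .$$

*Proof.* Choose $\varphi$ whose Fourier transform $\widehat\varphi$ is smooth, is compactly supported in $(-\pi,\pi)$, and equals $1$ on $[-\Omega,\Omega]$. For all $n\in\mathbb Z$, put $u[n]=\nu(\xi\,\psi(n-\cdot))$ and $x[n]=\nu(\xi\,\varphi(n-\cdot))$. These sequences have spectra $PF_\nu$ and $\widehat\varphi F_\nu$. Thus $\|x\|\ge E_\Omega(\nu)$ and $x=h*u$, where $h$ has the smooth spectrum $\widehat\varphi/P$. Both $h$ and $\varphi$ decay faster than any power.

We have $|u[n]|\le C|\nu|_*$ for all $n$. On $|n|\le R+\sqrt R/2$, the unobserved entries of $u$ therefore contribute $O(R^{-q}|\nu|_*)$ to $x$ in $\ell^2$ norm. The observed entries contribute at most $\|h\|_1\|\mathcal A\nu\|$. For the other $n$, we have $|x[n]|\le C(|n|-R)^{-2q-1}|\nu|_*$, which again has $\ell^2$ norm $O(R^{-q}|\nu|_*)$. ∎

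The converse results use a standard oversampling estimate.

**Lemma 3 (Oversampled Zeros).** *Fix $0<\alpha<h<1$. Let $F$ be entire, with $|F(z)|\le B(1+|z|)e^{\alpha n|\operatorname{Im}z|}$. If $F(\pi m/(hn))=0$ for all integers $|m|<n$, then $|F|\le CBe^{-n/C}$ on $[-\pi,\pi]$, where $C=C(\alpha,h)$.*

*Proof.* Put $\ell=\frac\pi2(1/h-1)$, $\beta=(h-\alpha)n/(2\ell)$ and $X=(n-\frac12)\pi/(hn)$. We may assume that $n$ is large, so $X\ge\pi+\ell$. Write $z=x+\jmath y$. The function $F(z)/\sin(hnz)$ is holomorphic on the rectangle $|x|\le X$, $|y|\le\ell$. On the boundary its modulus is at most $CBe^{-2\beta\ell|y|}$.

For $|\omega|\le\pi$, multiply this function by $e^{-\beta(z-\omega)^2}$. The product has modulus at most $CBe^{-\beta\ell^2}$ on all four sides. Apply the maximum principle at $z=\omega$. ∎

## III. Recovery Method and Guarantees

We recover $s$ by least squares over $\mathcal S_K(\Delta,R)$ and measure the error by
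$$d(s,s')^2=\sum_k\Big((c_k-c_k')^2+c_k^2\,w(t_k)^2(t_k-t_k')^2\Big).$$
A local analysis is not enough. Moving a distant spike by about $2\pi/|\gamma t_k|$ restores its phase and barely changes the data, and many such moves can be combined. The following result controls all competing signals at once.

**Theorem 1 (Stable Recovery).** *Let $\Delta>1$, $\gamma\ne0$, $D>0$ and $Q=272\Delta/(\Delta-1)$. There are $\kappa>0$ and $R_0$, depending only on these quantities and on $\psi$, such that the following holds for $R\ge R_0$ and every $K$. Fix any $K$ locations in $[-R,R]$ that are $\Delta$-separated. Draw the real amplitudes independently from densities bounded by $D$. Then, with probability at least $1-1/R$,*
$$\|\mathcal A(s-s')\|\ge\min\{R^{-Q},\ \kappa\,d(s,s')\}\qquad\text{for all }s'\in\mathcal S_K(\Delta,R).\tag{5}$$

The proof rests on two lemmas. Set
$$\varepsilon=\frac\pi4\Big(1-\frac1\Delta\Big),\qquad\Omega_i=\frac\pi\Delta+i\varepsilon\quad(i=1,2,3),$$
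so that $\Omega_3<\pi$.

**Lemma 4 (Chirped Ingham Inequality).** *For $\Delta>1$ and $\gamma\ne0$, every perturbation on $\Delta$-separated nodes satisfies*
$$\|\nu\|_w\le e^{C(1+1/|\gamma|)}E_{\Omega_2}(\nu).$$

*Proof.* Put $H=2\pi\sqrt{2\pi/\varepsilon}$, and call a node *central* if $|\gamma t_k|<H$.

Suppose first that $b_k=0$ at all central nodes. Then $\|\mathbf b\|\le\|\boldsymbol\zeta\|/H$. By (3) and Lemma 1,
$$E_{\Omega_1}(\nu)\ge\sqrt{\varepsilon/\pi}\,\|\boldsymbol\zeta\|-\pi\sqrt2\,\|\mathbf b\|\ge\tfrac12\sqrt{\varepsilon/\pi}\,\|\boldsymbol\zeta\|\ge\|\nu\|_w/C.\tag{6}$$

In general, we remove the central derivative terms with a narrowband multiplier. This follows Haraux's treatment of finitely many exceptional frequencies [13], except that our multiplier must be real. Let $n=\lceil2H/|\gamma|\rceil+1$. There are $m\le n$ central nodes, at mutual distances at most $n$. The function
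$$\chi(t)=\prod_{t_k\text{ central}}\sin\frac{\varepsilon(t-t_k)}n$$
lies in $\mathcal W_\varepsilon$ and has norm at most $1$. If a central node $t_k$ has $i$ central nodes to its left, then
$$|\chi'(t_k)|\ge\frac\varepsilon n\Big(\frac{2\varepsilon}{\pi n}\Big)^{m-1}i!\,(m-1-i)!\ge\frac1n\Big(\frac\varepsilon{\pi e}\Big)^n.$$
Here we used $\binom{m-1}i\le2^{m-1}$ and $n^{m-1}/(m-1)!\le e^n$.

The perturbation $\chi\nu$ has the real coefficients $\big(\chi(t_k)a_k+\chi'(t_k)b_k,\ \chi(t_k)b_k\big)$. At a central node they equal $(\chi'(t_k)b_k,0)$. Hence (6) applies to $\chi\nu$, and (1) gives
$$\sum_{t_k\text{ central}}\chi'(t_k)^2b_k^2\le C\,E_{\Omega_2}(\nu)^2 .$$
Let $\nu_c$ consist of the central derivative terms of $\nu$. The weights $w(t_k)$ are at most $\sqrt{1+H^2}$ at these nodes, so $\|\nu_c\|_w\le e^{Cn}E_{\Omega_2}(\nu)$. Finally, (6) and (4) give
$$\|\nu-\nu_c\|_w\le C\big(E_{\Omega_1}(\nu)+6\|\nu_c\|_w\big).$$
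Adding the two bounds proves the lemma. ∎

For the rest of this section, constants may depend on $\gamma$, and $R$ is large. Put $\rho=R^{-3}$ and $L=\lceil8\pi/\varepsilon\rceil$. Note that $K\le3R$ and $Q\ge8L+8$.

A *pair measure* is a real measure $\mu_0=\sum_k(\alpha_k\delta_{u_k}+\beta_k\delta_{v_k})$ with $u_k,v_k\in[-R,R]$, where the $u_k$ are $\Delta$-separated and $|v_k-u_k|\le2\rho$. Its linearization $\nu$ is the perturbation on $\{u_k\}$ with
$$a_k=\alpha_k+\beta_k,\qquad b_k=\beta_k(v_k-u_k).$$
We write $[\mu_0]=\|\nu\|_w$.

**Lemma 5 (Pairs and Extra Spikes).** *Let $\mu_0$ be a pair measure.*

*(i) We have $[\mu_0]\le C\|\mathcal A\mu_0\|$.*

*(ii) Let $Y\subset[-R,R]$ be $L$-separated and at distance at least $\rho$ from every $u_k$ and $v_k$. If $\mu=\mu_0+\sum_{x\in Y}r_x\delta_x$, then $\|\mathbf r\|\le R^7\|\mathcal A\mu\|$.*

*Proof.* (i) For $|\omega|\le\pi$, the second derivative of $\xi(t)e^{-\jmath\omega t}$ is $O(R^2)$ on $[-R,R]$. Taylor's formula gives
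$$|F_{\mu_0}(\omega)-F_\nu(\omega)|\le CR^2\rho\sum_k|b_k|\le CR^{-1/2}[\mu_0].$$
By Lemma 4 and (4), every pair measure therefore satisfies
$$[\mu_0]\le C\,E_{\Omega_2}(\mu_0),\qquad E_\pi(\mu_0)\le7[\mu_0].\tag{7}$$
The mean value inequality gives $|\mu_0|_*\le CR^{3/2}[\mu_0]$. Apply Lemma 2 with $q=2$ and absorb its error term.

(ii) Fix $k$. At most one point $x_*\in Y$ is at distance less than $L/2$ from $u_k$. The other points of $Y$, together with $u_k$, form an $L/2$-separated set. Since $\varepsilon/2>2\pi/L$, (2) supplies $g\in\mathcal W_{\varepsilon/2}$, of bounded norm, that equals $1$ at $u_k$ and vanishes at those other points. Put
$$\chi(t)=g(t)\sin\frac{t-x_*}L,$$
or $\chi=g$ if there is no $x_*$. Then $\chi\in\mathcal W_\varepsilon$ has bounded norm and vanishes on $Y$. As $g(v_k)\ge1/2$, both $|\chi(u_k)|$ and $|\chi(v_k)|$ are at least $\rho/C$.

Write $E=E_{\Omega_3}(\mu)$. The measure $\chi\mu=\chi\mu_0$ is a pair measure, so (1) and (7) give $[\chi\mu_0]\le CE$. Its $k$th linearized coefficients are
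$$\chi(u_k)a_k+\big(\chi(v_k)-\chi(u_k)\big)\beta_k\qquad\text{and}\qquad\chi(v_k)b_k .$$
The second yields $w(u_k)|b_k|\le C\rho^{-1}E$. Since $|\chi(v_k)-\chi(u_k)||\beta_k|\le C|b_k|$, the first then yields $|a_k|\le C\rho^{-2}E$. Summing squares over $k$ gives $[\mu_0]\le CR^{13/2}E$.

Lemma 1 on $Y$ gives $\|\mathbf r\|\le CE_{\Omega_3}(\mu-\mu_0)\le C(E+7[\mu_0])$. Thus
$$\|\mathbf r\|+[\mu_0]\le CR^{13/2}E,\qquad|\mu|_*\le CR^{3/2}\big(\|\mathbf r\|+[\mu_0]\big).$$
Lemma 2 with $q=9$ completes the proof. ∎

*Proof of Theorem 1.* We use a covering argument, in the spirit of almost lossless analog compression [14]. Put $\tau=R^{-Q}$. Say that $s'$ *misses* the index $i$ if every location of $s'$ is at distance greater than $\rho$ from $t_i$.

Suppose $s'$ misses no index. Then $|t_k-t_k'|\le\rho$ for all $k$. Apply Lemma 5(i) to $s-s'$, with $u_k=t_k'$ and $v_k=t_k$. Since $w(t_k')\ge w(t_k)/2$, we get $\|\mathcal A(s-s')\|\ge\kappa\,d(s,s')$. This holds for all amplitudes.

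Now suppose $s'$ misses a set $I$ of $m\ge1$ indices. Each remaining $t_i$ is within $\rho$ of exactly one location of $s'$, and these locations are distinct. So exactly $m$ locations of $s'$ are unmatched.

Partition $[-R,R]$ into $\lceil2R/\rho\rceil$ intervals of length at most $\rho$. The *type* of $s'$ consists of $I$ and the intervals that contain its unmatched locations. The number of types with $|I|=m$ is at most
$$K^m\lceil2R/\rho\rceil^m\le R^{6m}.$$
The difference of two signals of the same type is a pair measure, whatever their amplitudes.

Fix a type. Let $J$ contain every $L$th element of $I$, starting with the first. Then $|J|\ge m/L$, and $Y=\{t_i:i\in J\}$ is $L$-separated. Write $s_{\mathbf c}$ for the signal with the true locations and amplitudes $\mathbf c$. Let $\mathcal B$ be the open set of those $\mathbf c$ for which some $s'$ of this type has $\|\mathcal A(s_{\mathbf c}-s')\|<\tau$.

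Suppose $\mathbf c,\tilde{\mathbf c}\in\mathcal B$ agree outside $J$, and let $s',\tilde s'$ be corresponding signals. Lemma 5(ii) applies to
$$\mu=(s_{\mathbf c}-s_{\tilde{\mathbf c}})-(s'-\tilde s'),\qquad\|\mathcal A\mu\|<2\tau,$$
and gives $\|\mathbf c-\tilde{\mathbf c}\|\le2R^7\tau$. Once the amplitudes outside $J$ are fixed, the corresponding section of $\mathcal B$ thus lies in a cube of side $2R^7\tau$. By independence, for $R\ge2D$,
$$\Pr(\mathcal B)\le(2DR^7\tau)^{|J|}\le R^{-8L|J|}\le R^{-8m}.$$
Summing over all types bounds the failure probability by $\sum_{m\ge1}R^{-2m}\le1/R$. ∎

**Least-Squares Recovery.** A minimizer $\widehat s$ of $\|\mathbf y-\mathcal As'\|$ over $\mathcal S_K(\Delta,R)$ exists, because the locations range over a compact set and Lemma 5(i) bounds the amplitudes. It satisfies $\|\mathcal A(\widehat s-s)\|\le2\|\mathbf e\|$. On the event (5), noiseless recovery is therefore exact.

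With noise, a Chernoff bound gives $\|\mathbf e\|^2\le2N\sigma^2$ with probability at least $1-(2/e)^N$. If $8N\sigma^2<R^{-2Q}$, then on both events
$$d(s,\widehat s)^2\le8N\sigma^2/\kappa^2.\tag{8}$$

Taking $1<\Delta<1+\eta$ and $R=(1+\eta)K/2$ gives stable recovery from $N=(1+\eta+o(1))K$ samples. The $2K$ real unknowns require $N\ge K$. At $\theta=\pi/2$ with a real kernel, the noiseless samples are real and $N\ge2K$ is required. In contrast to the count $2KM$ of [1], ours relies on separation and on real amplitudes.

**Sharpness.** The next result concerns the randomness and the exponent in Theorem 1.

**Theorem 2 (Limits of Global Recovery).** *Let $1<\Delta<2$ and $\gamma\ne0$.*

*(a) For every $K$ there are $R\le CK$ and $s,s'\in\mathcal S_K(\Delta,R)$ with $d(s,s')\ge1/3$ and $\|\mathcal A(s-s')\|\le Ce^{-K/C}$.*

*(b) Suppose the conclusion of Theorem 1 holds with some exponent $Q\ge0$, for amplitudes uniform on $[1,2]$. Then $Q\ge\frac1{2(\Delta-1)}-\frac12$.*

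*Proof.* (a) We transfer the Fourier obstruction of [7] to points where $\xi=1$. The gaps between such points tend to zero at infinity. Fix $\Delta/2<\alpha<h<1$. Starting from a fixed large point, we can choose $2K$ points $x_k$ with $\xi(x_k)=1$ and consecutive gaps in $[\Delta/2,\alpha]$. They lie within $\alpha K$ of their midpoint $x_*$.

For real $a_k$, the function $F(z)=\sum_k a_ke^{-\jmath z(x_k-x_*)}$ satisfies $F(-\omega)=\overline{F(\omega)}$ on the real line. The zeros required by Lemma 3 with $n=K$ therefore impose only $2K-1$ real linear conditions. Choose a solution with $\|\mathbf a\|=1$. Then $E_\pi(\sum_ka_k\delta_{x_k})\le Ce^{-K/C}$.

Assign alternate points to $s$ and $-s'$, letting $s$ be the part with the larger amplitude norm. The two location sets are at distance at least $1/2$, so $d(s,s')\ge1/(2\sqrt2)$.

(b) Fix $\Delta'>\Delta$, on which constants may now depend. Put $R=\Delta'K/2$ and $\tau=R^{-Q}$. Let $t_k$ range over $I_k=-R+k\Delta'+[0,\Delta'-\Delta]$, and let $w_k=\min_{I_k}w$. In the coordinates $(c_k,w_kt_k)$, Euclidean distance is at most $d$. By Stirling's formula, the parameter box has volume $\prod_k(\Delta'-\Delta)w_k\ge(K/C)^K$.

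By Fubini's theorem, the signals that satisfy (5) fill at least half of this box. Choose a maximal $\tau/\kappa$-separated subset of them in these coordinates. A ball of that radius has volume at most $(C\tau/\sqrt K)^{2K}$. The subset thus has at least $(K/C)^K(\sqrt K/\tau)^{2K}$ elements.

By (5), their sample vectors are $\tau$-separated. By (4), these vectors lie in a ball of radius $C\sqrt K$ in $\mathbb C^N$. Hence
$$(K/C)^K(\sqrt K/\tau)^{2K}\le(C\sqrt K/\tau)^{2N}.$$
Take logarithms, divide by $K\log K$, and let $K\to\infty$. Since $N/K\to\Delta'$, this gives $1\le(\Delta'-1)(2Q+1)$. Let $\Delta'\downarrow\Delta$. ∎

## IV. Cramér–Rao Bounds for Arbitrarily Many Spikes

Assume that all $c_k\ne0$. Let $\mathbf G$ be the Jacobian of $\mathcal As$ with respect to the locations and amplitudes. These parameters are real, so the Fisher information matrix is $\mathsf J=\frac2{\sigma^2}\operatorname{Re}(\mathbf G^H\mathbf G)$. Its quadratic form is $\frac2{\sigma^2}\|\mathcal A\nu\|^2$. The diagonal entries of $\mathsf J^{-1}$ are therefore
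$$\operatorname{CRB}(c_k)=\frac{\sigma^2}2\sup_\nu\frac{a_k^2}{\|\mathcal A\nu\|^2},\qquad\operatorname{CRB}(t_k)=\frac{\sigma^2}{2c_k^2}\sup_\nu\frac{b_k^2}{\|\mathcal A\nu\|^2}.\tag{9}$$

**Single Spike Case.** For the sinc kernel and infinitely many samples, (3) gives $\|\mathcal A\nu\|^2=a_0^2+(\gamma^2t_0^2+\pi^2/3)b_0^2$. In the original time units,
$$\operatorname{CRB}(c_0)=\frac{\sigma^2}2,\qquad\operatorname{CRB}(t_0)=\frac{\sigma^2}{2c_0^2\big(t_0^2\cot^2\theta+\frac{\pi^2}{3T^2}\big)}.$$
The location bound in [1] does not depend on $\theta$, because $\mathbf G^H\mathbf G$ is inverted there without taking its real part. Up to a factor of two, it is the bound for a spike of unknown phase.

**General Case.** Above unit separation, every spike obeys the single-spike law up to constant factors. No randomness is needed. Constants $C$ are again independent of $\gamma$.

**Theorem 3 (Uniform Bounds).** *Let $\Delta>1$, $\gamma\ne0$ and $R\ge R_0(\Delta,\gamma,\psi)$. Every $\Delta$-separated set in $[-R,R]$ has $\Gamma\le e^{C(1+1/|\gamma|)}$. For every $K$ and $k$, both*
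$$\frac{\operatorname{CRB}(c_k)}{\sigma^2}\qquad\text{and}\qquad\frac{c_k^2(1+\gamma^2t_k^2)\operatorname{CRB}(t_k)}{\sigma^2}$$
*lie between $1/C$ and $e^{C(1+1/|\gamma|)}$.*

*Proof.* A perturbation satisfies $|\nu|_*\le\sqrt{3K}\,\|\nu\|_w$. Combine Lemma 4 with Lemma 2 for $q=1$, and absorb the error term for large $R$. This bounds $\Gamma$, and (9) gives the upper bounds. For the lower bounds, use in (9) a perturbation with a single nonzero coefficient, together with (4). ∎

Since $\sum_k(1+\gamma^2t_k^2)^{-1}$ is bounded uniformly in $K$, so is the sum of all the location CRBs when the $|c_k|$ are bounded below. Also, the CRB for $d^2$ has order $K\sigma^2$. The high-probability bound (8) matches this order when $K$ is proportional to $R$.

**Theorem 4 (Resolution Limit).** *Consider the nodes $k\Delta$, $|k|\le n$, with any $R\ge n\Delta$.*

*(a) If $\Delta<1$, then $\Gamma\ge e^{n/C}/C$ for every $\gamma$.*

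*(b) If $\Delta<2$, then $\Gamma\ge\frac1C\exp\big(\frac1C\min\{n,1/|\gamma|\}\big)$, where $1/0=\infty$.*

*(c) We have $\Delta_*(0)=2$, and $\Delta_*(\gamma)=1$ for every $\gamma\ne0$.*

*Proof.* (a) Fix $\Delta<h<1$. A perturbation has $4n+2$ real coefficients, and the zeros in Lemma 3 impose $4n-2$ real linear conditions on $F_\nu$. Choose a nonzero solution. By (3), Lemma 3 applies with $\alpha=\Delta$ and $B=\sqrt{2n+1}\,\|\nu\|_w$. It gives $\|\mathcal A\nu\|\le Ce^{-n/C}\|\nu\|_w$.

(b) Put $\beta=(2\pi/\Delta-\pi)/3>0$. Let $m$ be the largest integer in $[0,n]$ for which $\ell=(m+\frac12)\Delta$ satisfies $|\gamma|\ell\le\beta$. If there is none, then $1/|\gamma|\le C$, and a perturbation at one node proves the claim. Otherwise define
$$g(z)=e^{-\beta z^2/\ell},\qquad\nu(f)=\sum_{|k|\le m}(gf)'(k\Delta).$$
This is a real perturbation with $b_0=1$. By the residue theorem,
$$F_\nu(\omega)=\frac{(\pi/\Delta)^2}{2\pi\jmath}\oint\frac{g(z)\,\xi(z)\,e^{-\jmath\omega z}}{\sin^2(\pi z/\Delta)}\,dz,$$
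where $z=x+\jmath y$ runs over the square $\max(|x|,|y|)=\ell$.

On this contour, $|\sin(\pi z/\Delta)|\ge e^{\pi|y|/\Delta}/C$ and $|\xi(z)|=e^{-\gamma xy}\le e^{\beta|y|}$. For $|\omega|\le\pi$, the integrand is therefore at most
$$Ce^{-2\beta|y|+\beta(y^2-x^2)/\ell}\le Ce^{-\beta|y|-\beta x^2/\ell}\le Ce^{-\beta\ell}$$
in modulus. Hence $\|\mathcal A\nu\|\le C\ell e^{-\beta\ell}$, while $\|\nu\|_w\ge1$. This proves (b).

(c) For $\gamma\ne0$, combine (a) with Theorem 3. Part (b) gives $\Delta_*(0)\ge2$. The reverse inequality is the counterpart of [9] in our model, and we include it for completeness.

Let $\gamma=0$ and $\Delta>2$. Take $g_k$ from (2), with a bandwidth strictly between $\pi/\Delta$ and $\pi/2$. Let $h$ be a Schwartz function with $h(0)=1$ and a sufficiently narrow spectrum. Given a perturbation $\nu$, the function
$$f(t)=\sum_kb_k(t-t_k)\,h(t-t_k)\,g_k(t)^2$$
has spectrum in $[-\Omega,\Omega]$ for a fixed $\Omega\in(\pi/2,\pi)$. It satisfies $f(t_k)=0$ and $f'(t_k)=b_k$. Separation and the decay of $h$ give $\|f\|_{L^2}\le C\|\mathbf b\|$. Thus
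$$\|\mathbf b\|^2=\nu(f)\le\|f\|_{L^2}E_\Omega(\nu)\le C\|\mathbf b\|E_\Omega(\nu).$$
By (3) and Lemma 1, also $\|\mathbf a\|\le CE_\Omega(\nu)$. Lemma 2 now bounds $\Gamma$ for large $R$. ∎

For $1<\Delta<2$, Theorems 3 and 4(b) match in the order of the exponent. On long windows, the worst-case noise amplification is $\exp\big(\Theta(|\tan\theta|/T^2)\big)$ as $\theta\to\pi/2$. This describes how the limit $T$ gives way to $2T$ in the Fourier case.

## V. Conclusion

For real spikes, every order $\theta\in(0,\pi)$ other than $\pi/2$ lowers the resolution limit from $2T$ to $T$. Above that separation, the CRB of each spike follows the single-spike law uniformly in $K$. For arbitrary separated locations and random amplitudes, least squares is globally stable at a polynomial signal-to-noise ratio.

The numerical constant in the exponent $Q$ is far from optimized, and we do not give an efficient algorithm for the nonconvex least-squares problem. Finding one near separation $T$ remains open, as does the resolution limit for kernels with spectral zeros inside the band.
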